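# The Structured Singular Value of a Random Matrix and the Exactness of Its Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structured singular value $\mu$ is usually estimated by its diagonal scaling bound $\nu$. The bound can be arbitrarily poor, yet in experiments it is often exact and seldom far off. We determine its behavior on random matrices, for nonrepeated full complex blocks. For an $n\times n$ complex Gaussian matrix and $m$ blocks of equal size $k$, the probability that $\mu=\nu$ tends to 1 if $m^3/n\to0$ and to 0 if $m^3/n\to\infty$. In between, it is given by the first gap of the Airy point process. Beyond the threshold, $\nu/\mu=1+(1+o(1))/(12k)$ in probability provided that $k\to\infty$, however slowly. For fixed $k$ the ratio stays away from 1. The results for growing $k$ follow from explicit formulas for matrices with Haar distributed singular vectors and prescribed singular values that do not crowd too closely near the largest one.

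## 1. Introduction and preliminaries

The structured singular value of Doyle [1] measures the robustness of a feedback system against block diagonal uncertainty. In computation it is bracketed between a lower bound, found by local search, and a convex upper bound. The upper bound is exact for at most three blocks [1]. Fan and Tits [2] noted that exactness often, though not always, persists with more blocks. To test their algorithm they enforced it, by drawing matrices whose leading left and right singular vectors have equal block norms. This paper asks what happens when the singular vectors are left random: when is the upper bound exact, and by how much does it miss otherwise?

We write $M^H$ for the conjugate transpose, $\rho(M)$ for the spectral radius and $\|M\|$ for the largest singular value. The symbol $|x|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\langle x,y\rangle=\operatorname{tr}x^Hy$. A *block-structure* is a tuple $(k_1,\dots,k_m)$ of positive integers with sum $n$, and $P_i$ is the coordinate projection onto the $i$th block. We put
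$$w_i=k_i/n,\qquad k=n/m,\qquad k_{\min}=\min_i k_i .$$

**Definition 1.1.** For a complex $n\times n$ matrix $M$,
$$\mu(M)=\max_\Delta\rho(\Delta M),\qquad \nu(M)=\inf_D\|DMD^{-1}\|.$$
Here $\Delta$ ranges over the complex block diagonal matrices with $\|\Delta\|\le1$, and $D$ over the matrices $\sum d_iP_i$ with $d_i>0$.

**Definition 1.2.** A vector or matrix $x$ with $n$ rows is *balanced* if $|x|=1$ and $|P_iMx|=|Mx|\,|P_ix|$ for all $i$.

Our starting point is the following characterization.

**Fact 1.1** [2, Theorem 2.1]. $\mu(M)$ is the maximum of $|Mx|$ over balanced vectors $x$.

A balanced matrix satisfies $|DMx|=|Mx|\,|Dx|$ for every $D$. This gives the second fact.

**Fact 1.2.** If $x$ is a balanced matrix, then $|Mx|\le\nu(M)$. In particular $\mu\le\nu$.

Earlier theory deals with the worst case. The ratio $\nu/\mu$ is unbounded [5], computing $\mu$ is NP-hard [6], and for real matrices exactness holds up to five blocks but not six [7]. The good typical behavior of $\nu$ is documented by experience [3, 4, 8], and we know of no published theorem that quantifies it. Related questions have been studied for semidefinite relaxations of quadratic forms in variables of unit modulus [9, 10]. The problem here differs in that the constraints in Fact 1.1 themselves depend on the random matrix.

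Section 2 states the main results. Section 3 reduces the scaling problem to the leading singular vectors. Section 4 gives an algorithm that constructs nearly optimal balanced points. Section 5 treats blocks of fixed size. The proofs for these four sections are in Appendices A, B, C and D respectively.

All limits are taken along sequences with $n\to\infty$. The symbols $O_P$ and $o_P$ denote orders in probability, and "with high probability" means with probability tending to 1. Constants $C,c>0$ do not depend on $n$.

## 2. Asymptotic values and the threshold for exactness

Let
$$M=U\Sigma V^H,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad 1=\sigma_1\ge\dots\ge\sigma_n\ge0, \tag{2.1}$$
where $\Sigma$ is deterministic and $U,V$ are independent Haar unitary matrices with columns $u_j,v_j$. Put $\lambda_j=1-\sigma_j^2$ and $\Lambda=I-\Sigma^2$.

**Assumption 2.1.** There are constants $c_0>0$, $\beta\in(0,1)$ and an integer $j_0\ge1$ such that $\lambda_j\ge c_0((j-j_0)/n)^\beta$ for all $j>j_0$.

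Define
$$\theta=\frac1n\sum_{j>j_0}\frac{1+\sigma_j^2}{1-\sigma_j^2},\qquad \theta_\tau=\frac1n\sum_{\lambda_j>\tau}\frac{1+\sigma_j^2}{1-\sigma_j^2}.$$
Summing the bound in Assumption 2.1 gives $1-o(1)\le\theta\le C$ and
$$\#\{j:\lambda_j\le\tau\}\le j_0+Cn\tau^{1/\beta},\qquad |\theta_\tau-\theta|\le C\tau^{1/\beta-1}+\frac{2j_0}{n\tau}. \tag{2.2}$$
With $p$ ranging over probability vectors, let
$$\kappa=\frac1{2\theta k},\qquad \varphi=\min_p\Big(\sum_jp_j\lambda_j+\kappa|p|^2\Big). \tag{2.3}$$

**Theorem 2.1.** Suppose that Assumption 2.1 holds, $m\to\infty$ and $k_{\min}\to\infty$. Then
$$\mu(M)^2=1-\kappa+o_P(1/k),\qquad \nu(M)^2=1-\varphi+o_P(1/k).$$

No relation between the rates of $m$ and $k_{\min}$ is needed. The formulas show where the gap comes from. Balancing a single vector costs $\kappa$. The upper bound may mix several singular vectors with weights $p_j$, and since their imbalances partly cancel, it pays only $\kappa|p|^2$ for balancing. Mixing is profitable exactly when $\lambda_2<2\kappa$. For large blocks the same condition decides whether $\mu$ and $\nu$ are exactly equal.

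**Theorem 2.2.** Suppose that Assumption 2.1 holds.

(a) If $m\to\infty$, $k_{\min}\to\infty$ and $\limsup\theta k\lambda_2<1$, then $\mu(M)<\nu(M)$ with high probability.

(b) Suppose that $k_{\min}/m\to\infty$. If $k\lambda_2\to\infty$, or if $m\to\infty$ and $\liminf\theta k\lambda_2>1$, then $\mu(M)=\nu(M)$ with high probability.

For Gaussian matrices $\theta$ tends to 3. Let $\chi_1>\chi_2>\cdots$ be the Airy point process, the edge limit of the Gaussian unitary ensemble.

**Theorem 2.3.** Let $G$ be an $n\times n$ matrix with independent standard complex Gaussian entries. Let the block-structure consist of $m$ blocks of size $k\ge1$.

(a) If $m^3/n\to c\in[0,\infty]$, then
$$\mathbb P\{\mu(G)=\nu(G)\}\ \longrightarrow\ \mathbb P\{\chi_1-\chi_2>(4c)^{1/3}/3\}.$$
The limit is 1 for $c=0$ and 0 for $c=\infty$.

(b) If $m^3/n\to\infty$ and $k\to\infty$, then
$$\frac{\nu(G)}{\mu(G)}=1+\frac{1+o_P(1)}{12k}.$$

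(c) If $k$ is fixed, there is $c_k>0$ such that $\nu(G)/\mu(G)\ge1+c_k$ with high probability.

**Remark 2.1.** Since $k$ may grow arbitrarily slowly in (b), that formula also governs the iterated limit in which $m\to\infty$ first and $k\to\infty$ afterwards. We do not determine the limit of the Gaussian ratio for a fixed $k$, such as $k=1$.

## 3. Reduction to the leading singular vectors

Assumption 2.1 is in force in this section and the next, and $k\to\infty$. For $e\in\mathbb R^m$ put
$$E=\sum_ie_iP_i,\qquad s(e)^2=\sum_iw_ie_i^2,\qquad W(e)=V^HEV-\Sigma U^HEU\Sigma .$$
For $x=Va$ we have
$$a^H(\Lambda+W(e))a=\sum_i(1+e_i)\big(|P_ix|^2-|P_iMx|^2\big). \tag{3.1}$$
Fix $A\ge2$ and a positive sequence $\varepsilon_n\to0$. We use scalings from the symmetric convex set
$$\mathcal E=\Big\{e:\ \sum_iw_ie_i=0,\quad s(e)\le A/\sqrt k,\quad \max_i|e_i|\le\varepsilon_n\Big\}.$$

Let $1-\ell_j(e)$ be the square of the $j$th largest singular value of $(I+E)^{1/2}M(I+E)^{-1/2}$. Thus $\nu^2\le1-\ell_1(e)$. The $\ell_j(e)$ are the eigenvalues of the form (3.1) relative to $x^H(I+E)x$. By the minimax principle, they agree on $\mathcal E$ with the eigenvalues of $\Lambda+W(e)$ up to factors $1+O(\varepsilon_n)$.

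Set
$$\eta=k^{-(1+\beta)/2},\qquad \omega=\sqrt{k\eta}\to\infty,\qquad r=\#\{j:\lambda_j\le\eta\}.$$
By (2.2), $r\le j_0+o(m)$. The subscripts $T$ and $B$ refer to the top $r$ singular directions and to the remaining ones. Define the $r\times r$ matrix
$$H(e)=\Lambda_T+W_{TT}(e)-\theta s(e)^2I .$$
The next result says that the last term accounts for the other $n-r$ directions, for all scalings in $\mathcal E$ at once.

**Proposition 3.1.** Uniformly in $e\in\mathcal E$, we have $\|W_{TT}(e)\|=O_P(1/k)$ and
$$\Lambda+W(e)\succeq\operatorname{diag}\big(H(e)-o_P(1/k)I,\ (\omega/k)I\big), \tag{3.2}$$
$$\ell_1(e)\le H(e)_{11}+o_P(1/k). \tag{3.3}$$

A *density matrix* is a positive semidefinite matrix of trace one. A prescribed density matrix can be imprinted on $H(e)$ by a suitable scaling.

**Proposition 3.2.** Suppose that $m\to\infty$, $k_{\min}\to\infty$ and $\varepsilon_n\ge k_{\min}^{-1/4}$. Let $\delta>0$, and let $\mathcal X$ be a deterministic family of $\exp(o(m))$ density matrices of size $r$. With high probability, for every $X\in\mathcal X$ there is $e\in\mathcal E$ with
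$$\big\|H(e)-\big(\Lambda_T+2\kappa X-\kappa(\operatorname{tr}X^2)I\big)\big\|\le\delta/k. \tag{3.4}$$

## 4. Construction of balanced points

Lower bounds require points that satisfy all $m$ constraints exactly. The algorithm below first removes the imbalance to leading order. It then freezes the direction of each block and iterates on the block norms only. The latter step is related to the power method of [11].

**Algorithm 4.1**

*Data.* A decomposition (2.1), a probability vector $(p_1,\dots,p_R)$, and $\tau>0$ with $\theta_\tau>0$.

*Step 1.* Set $x_0=[\sqrt{p_1}v_1,\dots,\sqrt{p_R}v_R]$, $y_0=[\sqrt{p_1}u_1,\dots,\sqrt{p_R}u_R]$, and
$$e_i=\frac{|P_ix_0|-|P_iy_0|}{\theta_\tau\sqrt{w_i}} .$$

*Step 2.* Let $F$ be diagonal, with entry $1/\lambda_j$ if $\lambda_j>\tau$ and $0$ otherwise. Set
$$a=F(V^HEx_0-\Sigma U^HEy_0),\qquad x=x_0-Va .$$

*Step 3.* Let $\hat x_i=P_ix/|P_ix|$. If $P_ix=0$, take any matrix of norm one supported on block $i$. For $t\in\mathbb R^m$ put $Jt=\sum t_i\hat x_i$. Starting from $t_i^0=|P_ix|/|x|$, iterate the map
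$$\Phi(t)_i=|P_iMJt|/|MJt| .$$

**Proposition 4.1.** Suppose that $m\to\infty$ and $k_{\min}\to\infty$. Fix $R$ and a sufficiently small $\tau$, and suppose that $\lambda_R\le2\kappa$. The vector $p$ may depend on $n$. With high probability, Step 3 converges linearly, at a rate independent of $n$, to a point $t^*$ such that $x^*=Jt^*$ is balanced. Moreover
$$1-|Mx^*|^2=\sum_jp_j\lambda_j+\frac{|p|^2}{2\theta_\tau k}+o_P(1/k).$$

For $R=1$ the output is feasible for the problem in Fact 1.1. By Theorem 2.1 and (2.2), its value is within $\delta/k$ of $\mu(M)$ with high probability, for any given $\delta>0$, once $\tau$ is small enough. The cost is one singular value decomposition, followed by one multiplication by $M$ per iteration.

## 5. Blocks of fixed size. Matrices of low rank

Let
$$b(k)=\frac{\Gamma(k+\frac12)^2}{k\,\Gamma(k)^2}<1 .$$

**Proposition 5.1.** Let $M$ be as in (2.1), with $m\to\infty$ blocks of fixed size $k$.

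(a) If $\sigma_r\to1$ for some sequence $r$ with $r/\log n\to\infty$, then $\nu(M)\to1$ in probability.

(b) Under Assumption 2.1 there is $c>0$ such that $\mu(M)\le1-c$ with high probability.

(c) If $M$ has rank $o(n)$, then $\mu(M)\to b(k)$ in probability.

Part (c) says that the rank-one formula $\sum_i|P_iu_1||P_iv_1|$ of [2, Theorem 3.1] remains asymptotically correct in this model for every rank $o(n)$. For scalar blocks and a random partial isometry of rank $r$ with $\log n\ll r\ll n$, the ratio $\nu/\mu$ tends to $1/b(1)=4/\pi$.

## Appendix A

**Proof of Theorem 2.1.** Take $A=2$ and $\varepsilon_n=k_{\min}^{-1/4}$. Let $p$ attain (2.3). There is $\lambda_*$ such that $\lambda_j+2\kappa p_j\ge\lambda_*$ for all $j$, with equality where $p_j>0$. Hence $\varphi=\lambda_*-\kappa|p|^2$. Taking $j=1$ gives $\lambda_*\le2\kappa$, so $p$ is supported where $\lambda_j\le2\kappa<\eta$.

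*Upper bound on $\nu$.* Apply Proposition 3.2 to $X=\operatorname{diag}(p_1,\dots,p_r)$. It gives $H(e)\succeq(\varphi-\delta/k)I$. By (3.2),
$$1-\nu^2\ge\ell_1(e)\ge\varphi-\delta/k-o_P(1/k).$$

*Upper bound on $\mu$.* Apply Proposition 3.2 to the matrices $zz^H$, with $z$ in a $\delta$-net of the unit sphere of $\mathbb C^r$. The net can be chosen with at most $(3/\delta)^{2r}=\exp(o(m))$ points.

Let $x=Va$ attain the maximum in Fact 1.1, and put $\ell=1-\mu^2=a^H\Lambda a$. We may assume $\ell\le\kappa$. Then $|a_B|^2\le\kappa/\eta=o(1)$. Choose $z$ in the net with $|z^Ha_T|^2\ge(1-\delta^2)|a_T|^2$, and let $e$ be the scaling attached to $zz^H$. Since $x$ is balanced, (3.1) equals $\ell\,x^H(I+E)x$. By (3.2) and (3.4),
$$(1+\varepsilon_n)\ell\ge|a_T|^2\big(2\kappa(1-\delta^2)-\kappa-\delta/k-o_P(1/k)\big).$$
As $\delta$ is arbitrary, both upper bounds follow.

*Lower bounds.* For $\mu$, use Proposition 4.1 with $R=1$ and Fact 1.1. Then let $\tau\to0$, using (2.2).

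For $\nu$, draw $R_0$ indices independently from $p$. For their empirical distribution, the objective in (2.3) has expectation at most $\varphi+\kappa/R_0$. Fix an outcome that is at least this good. Moving its support, in order, to the first $R\le R_0$ indices does not increase the objective, and $\lambda_R\le2\kappa$. Passing to subsequences, we may take $R$ constant. Apply Proposition 4.1 and Fact 1.2, and let $\tau\to0$ and $R_0\to\infty$. ∎

**Proof of Theorem 2.2.** (a) For some $\delta\in(0,1)$ and all large $n$ we have $\lambda_2\le2(1-\delta)\kappa$. The choice $p=(1-\delta/2,\delta/2,0,\dots)$ gives $\varphi\le\kappa-\kappa\delta^2/2$. Now apply Theorem 2.1.

(b) We may assume $m\ge2$. Take $\varepsilon_n=\max(k_{\min}^{-1/4},A\sqrt{m/k_{\min}})$. The bound on $\max|e_i|$ is then redundant, so $\mathcal E$ is a ball for the norm $s$ in the hyperplane $\sum w_ie_i=0$. Let $e^*$ maximize $\ell_1$ on $\mathcal E$.

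It suffices to show that $e^*$ is interior and that $\ell_1(e^*)<\ell_2(e^*)$. Indeed, $\ell_1$ is then differentiable at $e^*$. Let $x$ be a unit vector minimizing the quotient of (3.1) by $x^H(I+E^*)x$, and put $\gamma^2=1-\ell_1(e^*)$. Stationarity says that, for some real $\alpha$,
$$\gamma^2|P_ix|^2-|P_iMx|^2=\alpha w_i\qquad(i=1,\dots,m).$$
Multiplying by $1+e_i^*$ and summing gives $\alpha=0$. So $x$ is balanced, and $\nu\le\gamma=|Mx|\le\mu$.

Put $g_i=|P_iv_1|^2-|P_iu_1|^2$ and $e_i^\circ=g_i/(2\theta w_i)$. Then
$$H(e)_{11}=\sum_ie_ig_i-\theta s(e)^2=\theta s(e^\circ)^2-\theta s(e-e^\circ)^2. \tag{A.1}$$
The beta variable $|P_iv_1|^2$ has variance at most $k_i/n^2$. Therefore
$$\mathbb E\,\theta s(e^\circ)^2\le\kappa. \tag{A.2}$$

Suppose first that $k\lambda_2\to\infty$. For large $A$, (A.2) gives $s(e^\circ)\le A/(4\sqrt k)$ with probability as close to 1 as desired. By (3.3) and (A.1), $\ell_1$ is then negative on the boundary of $\mathcal E$, outside an event of vanishing probability. As $\ell_1(0)=0$, the point $e^*$ is interior. Also $\ell_1(e^*)=O_P(1/k)$, while (3.2) gives $k\ell_2(e^*)\to\infty$ in probability. This settles the first case.

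Suppose next that $m\to\infty$ and $\lambda_2\ge(2+\delta_0)\kappa$ with $\delta_0>0$. Take $A=2$ and $X=\operatorname{diag}(1,0,\dots,0)$. Proposition 3.2, with $\delta$ tending to zero slowly, gives $e\in\mathcal E$ with
$$H(e)=\operatorname{diag}(\kappa,\lambda_2-\kappa,\dots,\lambda_r-\kappa)+o_P(1/k).$$
By (A.1), $\theta s(e^\circ)^2\ge\kappa-o_P(1/k)$. Together with (A.2), this forces $\theta s(e^\circ)^2=\kappa+o_P(1/k)$.

By (3.2), $\ell_1(e^*)\ge\ell_1(e)\ge\kappa-o_P(1/k)$. Now (3.3) and (A.1) show that both $e$ and $e^*$ are within $o_P(k^{-1/2})$ of $e^\circ$ in the norm $s$. Thus $e^*$ is interior with high probability, and $e^*-e\in o_P(1)\mathcal E$. Since $W_{TT}$ is linear in $e$, Proposition 3.1 gives $H(e^*)=H(e)+o_P(1/k)$. Hence
$$\ell_1(e^*)\le\kappa+o_P(1/k),\qquad \ell_2(e^*)\ge(1+\delta_0)\kappa-o_P(1/k).\qquad∎$$

**Proof of Theorem 2.3.** By unitary invariance, $G/\|G\|$ has the law (2.1) with a random $\Sigma$ independent of $U,V$. Let $s_1\ge\dots\ge s_n$ be the eigenvalues of $G^HG/n$. We use three known facts.

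1. Their empirical distribution converges in probability to the Marchenko–Pastur law, with density $(2\pi)^{-1}\sqrt{(4-y)/y}$ on $[0,4]$.
2. For each $\epsilon>0$, with high probability $|s_j-\bar s_j|\le n^{\epsilon-2/3}j^{-1/3}$ for all $j\le n/2$ [13, Theorem 2.10]. Here $\bar s_j$ is the upper $j/n$ quantile of that law, so $4-\bar s_j\asymp(j/n)^{2/3}$.
3. For fixed $R$, the variables $2^{-4/3}n^{2/3}(s_j-4)$, $j\le R$, converge jointly in law to $\chi_1,\dots,\chi_R$ [14].

The third fact gives
$$(2n)^{2/3}\lambda_j\Longrightarrow\chi_1-\chi_j. \tag{A.3}$$
The variable $\chi_1-\chi_2$ is positive and has no atoms, because the Airy process has a two-point density.

The second fact and monotonicity give $\lambda_j\ge c_0(j/n)^{2/3}$ for all $j\ge n^{1/20}$, with high probability. For $2\le j<n^{1/20}$ we have $(j/n)^{3/4}=o(n^{-2/3})$ and $\lambda_j\ge\lambda_2$. In view of (A.3), Assumption 2.1 holds with high probability, with $j_0=1$ and $\beta=3/4$. By (2.2) and the first fact,
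$$\theta\to\frac1{2\pi}\int_0^4\frac{4+y}{4-y}\sqrt{\frac{4-y}{y}}\,dy=3$$
in probability. Our results for (2.1) hold along every admissible deterministic sequence, and hence uniformly. They may therefore be applied conditionally on $\Sigma$.

Part (c) follows from Proposition 5.1(a) and (b), with $r=\lfloor\sqrt n\rfloor$.

In part (b), $k=o(n^{2/3})$. For each fixed $R$, (A.3) gives $\varphi\le\lambda_R+\kappa/R=\kappa/R+o_P(1/k)$. Thus $\varphi=o_P(1/k)$, and Theorem 2.1 gives $\nu/\mu=1+\kappa/2+o_P(1/k)$. This proves (b).

For $c=\infty$, part (a) follows from (b) and (c) by passing to subsequences. For $c<\infty$ we have $k/m\to\infty$. If $c=0$, then $k\lambda_2\to\infty$ in probability. If $0<c<\infty$, then $m\to\infty$ and
$$\theta k\lambda_2\Longrightarrow3(4c)^{-1/3}(\chi_1-\chi_2).$$
In both cases Theorem 2.2 applies. ∎

## Appendix B

We use standard concentration and covering estimates; see [12]. Let $z$ be uniform on the unit sphere of $\mathbb C^n$, let $Y$ be Hermitian, let $Q$ be any matrix, and let $d\ge1$. Each of the bounds
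$$\Big|z^HYz-\frac{\operatorname{tr}Y}n\Big|\le C\,\frac{|Y|\sqrt d+\|Y\|d}{n},\qquad \Big||Qz|-\frac{|Q|}{\sqrt n}\Big|\le C\|Q\|\sqrt{\frac dn} \tag{B.1}$$
fails with probability at most $C\exp(-d)$. With the same probability bound, a nonnegative $L$-Lipschitz function of two independent such vectors is within $CL\sqrt{d/n}$ of its root mean square. The unit ball and unit sphere of a real $N$-dimensional normed space have $\delta$-nets of at most $(3/\delta)^N$ points.

**Lemma B.1.** Uniformly in $e\in\mathcal E$:

(i) $\|V_T^HEV_T\|+\|U_T^HEU_T\|=O_P(1/k)$;

(ii) $\|\Lambda_B^{-1/2}W_{BB}\Lambda_B^{-1/2}\|=o_P(1)$;

(iii) $\|W_{TB}\Lambda_B^{-1}W_{BT}-\theta s(e)^2I\|=o_P(1/k)$.

**Proof.** Let $\eta_l=2^l\eta$ for $l=0,1,\dots$, stopping at the first value that is at least 1. Let $\Pi_0$ project onto the top $r$ coordinates. For $l\ge1$ let $\Pi_l$ project onto the coordinates with $\eta_{l-1}<\lambda_j\le\eta_l$. For a large constant $K$, put
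$$d_l=K(\operatorname{rank}\Pi_l+m+l),\qquad h_l=\sqrt{\frac{d_l}{n\eta_l}},\qquad Q_l=\sum_{j\ge\max(l,1)}\Lambda^{-1/2}\Pi_j .$$
By (2.2), $h_l^2\le CK\big(\eta_l^{1/\beta-1}+(1+l)/(k\eta_l)\big)$. Hence
$$h_0\to0,\qquad \sum_lh_l=O(1),\qquad d_0/n=O(1/k).$$
Also $\|Q_l\|^2\le2/\eta_l$ and $|Q_l|^2\le n\theta_\eta\le Cn$.

Fix $e\in\mathcal E$ and a unit vector $a$ in the range of $\Pi_l$, and let $v=Va$. Conditioning on $v$, we can write
$$V^HEv=\alpha a+\varrho z,\qquad \alpha=v^HEv,\qquad \varrho=(|Ev|^2-\alpha^2)^{1/2}, \tag{B.2}$$
where $z$ is uniform on the unit sphere of $a^\perp$. We have $\operatorname{tr}E=0$ and $|E|^2=ns(e)^2$. By (B.1), outside an event of probability $C\exp(-d_l)$,
$$|\alpha|\le C\Big(s(e)\sqrt{\tfrac{d_l}n}+\varepsilon_n\tfrac{d_l}n\Big),\qquad \big||Ev|-s(e)\big|\le C\varepsilon_n\sqrt{\tfrac{d_l}n},\qquad |Q_lz|\le C(1+h_l). \tag{B.3}$$

Take $1/8$-nets for $a$ and for $e$, the latter in the norm with unit ball $\mathcal E$. The total failure probability over these nets and all $l$ tends to zero as $K\to\infty$, uniformly in $n$. The usual extension from nets for linear and quadratic forms gives (i) for $V$, from the first bound in (B.3) with $l=0$. It also gives, simultaneously in $l$,
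$$\sup_{e\in\mathcal E}\|Q_lV^HEV\Pi_l\|\le O_P(1)\Big(k^{-1/2}+\varepsilon_n\sqrt{d_l/n}\Big). \tag{B.4}$$
The same estimates hold for $U$.

The block lower triangular part of the Hermitian matrix $\Lambda_B^{-1/2}V_B^HEV_B\Lambda_B^{-1/2}$ is $\sum_{l\ge1}Q_lV^HEV\Pi_l\Lambda^{-1/2}$. By (B.4), its norm is at most
$$O_P(1)\sum_l\big((k\eta_l)^{-1/2}+\varepsilon_nh_l\big)=o_P(1).$$
The whole matrix has at most three times this norm. Since $\Sigma$ is a contraction commuting with $\Lambda$, (ii) follows.

For (iii), fix $e$ and a unit vector $a$ in the range of $\Pi_0$. We have $Q_0a=0$ and $|a-\Sigma a|\le\eta$. Using (B.2) for $V$ and for $U$, and (B.4), we obtain
$$Q_0W(e)a=\varrho\,Q_0z-\varrho'Q_0\Sigma z'+o_P(k^{-1/2}).$$
Here $z,z'$ are independent, and the error is uniform in $e$ and $a$. By (B.3), both $\varrho$ and $\varrho'$ equal $s(e)+o(k^{-1/2})$.

The function $|Q_0z-Q_0\Sigma z'|$ has mean square $n\theta_\eta/(n-1)=\theta+o(1)$ and Lipschitz constant $O(\eta^{-1/2})$. Since $h_0\to0$, it equals $\sqrt\theta+o(1)$ outside an event of probability $C\exp(-d_0)$. For any fixed $\delta$, a union bound with $K$ large now gives
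$$|Q_0W(e)a|=\sqrt\theta\,s(e)+o_P(k^{-1/2})$$
on $\delta$-nets for $e$ and $a$. By (B.4), leaving the nets adds at most $\delta\,O_P(k^{-1/2})$, where the $O_P$ term does not depend on $\delta$. Let $\delta\to0$ and square. ∎

**Proof of Proposition 3.1.** The bound on $W_{TT}$ follows from (i). By (ii),
$$\Lambda_B+W_{BB}\succeq(1-o_P(1))\Lambda_B+\omega^{-1}\Lambda_B,\qquad \omega^{-1}\Lambda_B\succeq(\omega/k)I .$$
Completing the square gives
$$2\operatorname{Re}a_B^HW_{BT}a_T+(1-o_P(1))a_B^H\Lambda_Ba_B\ge-(1+o_P(1))|\Lambda_B^{-1/2}W_{BT}a_T|^2 .$$
Together with (iii), this proves (3.2).

For (3.3), let $a_T$ be the first coordinate vector and let $a_B=-\Lambda_B^{-1}W_{BT}a_T$. Then $|a_B|^2=O_P(1/(k\eta))=o_P(1)$. By (ii) and (iii), the form (3.1) equals $H(e)_{11}+o_P(1/k)$. ∎

**Proof of Proposition 3.2.** Realize $V_T=GS^{-1/2}$ and $U_T=G'S'^{-1/2}$. Here $G,G'$ are independent $n\times r$ complex Gaussian matrices with entries of variance $1/n$, and $S=G^HG$, $S'=G'^HG'$. We have
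$$\|S-I\|+\|S'-I\|=O_P(\sqrt{r/n})=o_P(k^{-1/2}).$$
By Lemma B.1(i), uniformly on $\mathcal E$,
$$W_{TT}(e)=G^HEG-G'^HEG'+o_P(1/k). \tag{B.5}$$

The matrices
$$Z_i=\frac n{\sqrt{2k_i}}\big(G^HP_iG-G'^HP_iG'\big)$$
are independent and symmetrically distributed. For density matrices $X,Y$, the Gaussian covariance formula gives
$$\mathbb E\,\operatorname{tr}(XZ_i)\operatorname{tr}(YZ_i)=\operatorname{tr}XY.$$
The subexponential norm of $\operatorname{tr}(XZ_i)$ is bounded by an absolute constant. This follows from Bernstein's inequality when $X$ has rank one, and from convexity in general.

Fix $X$ and $\delta'>0$. Let $\zeta_i$ be the point of $[-L,L]$ nearest to $\operatorname{tr}(XZ_i)$. The mean square truncation error tends to zero as $L\to\infty$, uniformly in $X$ and $i$. Fix $L$ large in terms of $\delta'$. The inequalities of Bernstein and Hoeffding give, outside an event of probability $\exp(-cm)$,
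$$\Big\|\frac1m\sum_i\zeta_iZ_i-X\Big\|\le\delta',\qquad \Big|\frac1m\sum_i\zeta_i^2-\operatorname{tr}X^2\Big|\le\delta',\qquad \Big|\sum_i\sqrt{w_i}\,\zeta_i\Big|\le\delta'\sqrt m .$$
For the first bound we used a $1/4$-net of the sphere in $\mathbb C^r$, of size $\exp(o(m))$. With high probability these bounds hold for all $X\in\mathcal X$.

Put $e_i'=\zeta_i/(\theta\sqrt{2k_i})$, $\bar e=\sum w_ie_i'$ and $e_i=e_i'-\bar e$. Then $\theta\bar e^2\le\kappa\delta'^2$ and
$$\theta s(e)^2=\frac\kappa m\sum_i\zeta_i^2-\theta\bar e^2,\qquad G^HEG-G'^HEG'=\frac{2\kappa}m\sum_i\zeta_iZ_i-\bar e(S-S').$$
Also $\max|e_i|=O(k_{\min}^{-1/2})$, so $e\in\mathcal E$ for small $\delta'$ and large $n$. Now (B.5) gives (3.4), provided $\delta'$ is small enough. ∎

## Appendix C

We use the notation of Algorithm 4.1 and the hypotheses of Proposition 4.1. Take $\tau$ so small that $\theta_\tau\ge1/2$ for large $n$. Constants may depend on $R$ and $\tau$. For large $n$ the first $R$ entries of $F$ vanish.

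Let $V_R,U_R$ consist of the first $R$ columns of $V,U$. Put $\xi_i=|P_ix_0|$ and $\xi_i'=|P_iy_0|$. By (B.1), in every fixed $L^q$ norm and uniformly in $i$,
$$\|V_R^HP_iV_R-w_iI\|=O(w_ik_i^{-1/2}),\qquad \xi_i-\sqrt{w_i}=O(n^{-1/2}),\qquad e_i=O(k_i^{-1/2}). \tag{C.1}$$
The same holds for $U_R$ and $\xi_i'$. Convexity and the inverse moment of the beta law give $\mathbb E(w_i/\xi_i^2)\le2$ when $k_i\ge2$.

**Lemma C.1.** The matrix $x$ of Step 2 satisfies $|x-x_0|=O_P(k^{-1/2})$ and
$$\sum_i\big(|P_ix|-|P_iMx|\big)^2=o_P(1/k), \tag{C.2}$$
$$|x|^2-|Mx|^2=\sum_jp_j\lambda_j+\frac{|p|^2}{2\theta_\tau k}+o_P(1/k). \tag{C.3}$$

**Proof.** *Size of the imbalance.* Replace $V_R,U_R$ by Gaussian matrices as in Appendix B. This changes $x_0,y_0$ by $O_P(n^{-1/2})=o_P(k^{-1/2})$. After the replacement, $\xi_i^2/w_i$ has mean 1 and variance $|p|^2/k_i$. Expanding the square root shows that the independent variables $\sqrt n(\xi_i-\xi_i')$ have second moment $|p|^2/2+o(1)$ and bounded fourth moment. By Chebyshev's inequality,
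$$s(e)^2=\frac{|p|^2}{2\theta_\tau^2k}+o_P(1/k). \tag{C.4}$$
We now return to the original matrices. By (C.1), both $|Ex_0|^2$ and $|Ey_0|^2$ equal $s(e)^2+o_P(1/k)$. In particular $|x-x_0|=O_P(k^{-1/2})$.

Next, $\sum\sqrt{w_i}\,\xi_i=1-\frac12\sum(\xi_i-\sqrt{w_i})^2=1-O_P(1/k)$, and likewise for $\xi_i'$. So $\sum w_ie_i=O_P(1/k)$. Together with (C.1), this gives
$$\|V_R^HEV_R\|+\|U_R^HEU_R\|=O_P(1/k). \tag{C.5}$$

*Decomposition of the correction.* Put $\alpha=\operatorname{tr}F/n$ and $\alpha'=\operatorname{tr}(F\Sigma^2)/n$, so that $\alpha+\alpha'=\theta_\tau$. Define $N,N'$ by
$$Va=\alpha Ex_0+N,\qquad U\Sigma a=-\alpha'Ey_0+N' .$$
Thus
$$N=(VFV^H-\alpha I)Ex_0-VF\Sigma U^HEy_0,$$
and $|N|\le L:=C(|Ex_0|+|Ey_0|)=O_P(k^{-1/2})$.

Condition on $V_R,U_R$. Let $\mathcal Y$ be the span of the columns of $V_R$ and $Ex_0$. Write $N=N_{\mathcal Y}+N_\perp$, with columns in $\mathcal Y$ and $\mathcal Y^\perp$.

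By (C.5), $V_R^HN=-\alpha V_R^HEx_0=O_P(1/k)$. Let $z$ be a fixed unit vector orthogonal to $v_1,\dots,v_R$. The remaining columns of $V$ are Haar in the orthogonal complement, so (B.1) and polarization give $z^HN=O_P(L/\sqrt n)$. As $\dim\mathcal Y\le2R$, we get $|N_{\mathcal Y}|=O_P(1/k)$.

If a unitary matrix $Q$ fixes $\mathcal Y$ pointwise, replacing $V$ by $QV$ preserves the conditional law and replaces $N$ by $QN$. Each column of $N_\perp$ therefore has a uniform direction in $\mathcal Y^\perp$. Hence, conditionally,
$$\mathbb E\,|\langle P_ix_0/\xi_i,N_\perp\rangle|^2\le CL^2/n,\qquad \mathbb E\,|P_iN_\perp|^4\le Cw_i^2L^4. \tag{C.6}$$
The corresponding statements hold for $N'$, with $U_R,y_0$ in place of $V_R,x_0$.

*Block norms.* Let $h=-\alpha Ex_0-N_\perp$. Then
$$0\le|P_i(x_0+h)|-\xi_i-\operatorname{Re}\langle P_ix_0/\xi_i,h\rangle\le\frac{|P_ih|^2}{2\xi_i}.$$
By (C.1), (C.6) and the inverse moment bound,
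$$\sum_i\frac{|P_ih|^4}{\xi_i^2}=O_P\Big(\frac1{k\,k_{\min}}\Big),\qquad \sum_i|\langle P_ix_0/\xi_i,N_\perp\rangle|^2=O_P(k^{-2}).$$
So the vector $(|P_ix|)_i$ is within $o_P(k^{-1/2})$ of $((1-\alpha e_i)\xi_i)_i$ in Euclidean norm. Since $|Mx_0-y_0|\le\lambda_R=O(1/k)$, the same argument puts $(|P_iMx|)_i$ within $o_P(k^{-1/2})$ of $((1+\alpha'e_i)\xi_i')_i$. By the choice of $e_i$,
$$(1-\alpha e_i)\xi_i-(1+\alpha'e_i)\xi_i'=-e_i\big[\alpha(\xi_i-\sqrt{w_i})+\alpha'(\xi_i'-\sqrt{w_i})\big].$$
By (C.1), the squares of these numbers sum to $O_P(1/(k\,k_{\min}))$. This proves (C.2).

Finally, $|x|^2-|Mx|^2=\sum p_j\lambda_j+\langle a,\Lambda a\rangle$. Since $F\Lambda F=F$,
$$\langle a,\Lambda a\rangle=\langle Va,Ex_0\rangle-\langle U\Sigma a,Ey_0\rangle=\alpha|Ex_0|^2+\alpha'|Ey_0|^2+O_P(k^{-3/2}).$$
Now (C.4) gives (C.3). ∎

**Lemma C.2.** There is a constant $q<1$ such that, with high probability,
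$$|MJt|\le q|t|+|\langle t,t^0\rangle|\qquad\text{for all }t\in\mathbb R^m .$$

**Proof.** Fix a small $\delta>0$. Let $S$ be the set of blocks for which
$$|P_i(x-x_0)|>\delta\sqrt{w_i}\qquad\text{or}\qquad\|V_R^HP_iV_R-w_iI\|>\delta w_i ,$$
and let $P_S=\sum_{i\in S}P_i$. By Lemma C.1 and (C.1), both $\sum_{i\in S}w_i$ and $\|V_R^HP_SV_R\|$ are $o_P(1)$. Define
$$J't=\sum_{i\notin S}t_i\frac{P_ix_0}{\sqrt{w_i}}+\sum_{i\in S}t_i\hat x_i .$$
Different blocks are orthogonal, so $\|J-J'\|\le C\delta$. Since $\sum(t_i^0-\sqrt{w_i})^2=o_P(1)$, the definition of $S$ gives
$$|V_R^HJ't|\le|\langle t,t^0\rangle|+(\delta+o_P(1))|t|. \tag{C.7}$$

Consider the span of all $P_iv_j$, with $i\le m$ and $j\le R$, together with the range of $P_S$. Let $\mathcal K_S$ be the orthogonal complement of $v_1,\dots,v_R$ in this span. It contains the columns of $(I-V_RV_R^H)J't$.

By Assumption 2.1, there is $q_0<1$ with $|\Sigma|^2/(n-R)\le q_0^2$ for large $n$. Condition on $V_R$, and fix any set $S$ with $\sum_{i\in S}w_i\le\delta'$. Then $\mathcal K_S$ is a fixed space of dimension at most $Rm+\delta'n$. For each unit vector $z$ in it, (B.1) gives
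$$|Mz|=|\Sigma V^Hz|\le q_0+\delta$$
outside an event of probability $C\exp(-c\delta^2n)$. Choose $\delta'$ small in terms of $\delta$. Since $m=o(n)$, we may take a union bound over a $\delta$-net of the sphere and over the at most $2^m$ such sets.

Thus, with high probability, $M$ has norm at most $(q_0+\delta)/(1-\delta)$ on $\mathcal K_S$ for the random set $S$ as well. Combining this with (C.7) gives
$$|MJt|\le(q_0+C\delta)|t|+|\langle t,t^0\rangle|.$$
Take $\delta$ small. ∎

**Proof of Proposition 4.1.** Fix $\delta>0$ with $q'=(q+\delta)/(1-2\delta)\in(0,1)$. Let $\mathcal C$ be the set of unit vectors in $\mathbb R^m$ within distance $\delta$ of $t^0$. The map $J$ is an isometry and $Jt^0=x/|x|$. By (C.3), with high probability $|MJt|\ge1-2\delta$ on $\mathcal C$.

For $t,t'\in\mathcal C$, the vector $t-t'$ is orthogonal to $t+t'$. So $|\langle t-t',t^0\rangle|\le\delta|t-t'|$. Passing to block norms is 1-Lipschitz, and Lemma C.2 gives
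$$|\Phi(t)-\Phi(t')|\le\frac{|MJ(t-t')|}{1-2\delta}\le q'|t-t'| .$$
By (C.2), $|\Phi(t^0)-t^0|=o_P(k^{-1/2})$. With high probability, $\Phi$ is therefore a contraction of $\mathcal C$ into itself, and its fixed point satisfies $|t^*-t^0|=o_P(k^{-1/2})$.

The entries of $t^*$ are nonnegative, and the fixed point equation says that $x^*=Jt^*$ is balanced. For $|y|=1$, the quantity $(1-|My|^2)^{1/2}=|\Lambda^{1/2}V^Hy|$ is 1-Lipschitz in $y$. The stated value now follows from (C.3). ∎

## Appendix D

**Proof of Proposition 5.1.** (a) We spread the weight over many leading singular vectors, in the spirit of [10]. Apply (B.1) to the rows of $U$ and $V$ with $d=2\log n$. Uniformly in $i$, both $|P_iV_r|^2$ and $|P_iU_r|^2$ equal $(1+o_P(1))r/m$. So, for all $D$ at once,
$$|DMV_r|\ge\sigma_r|DU_r|\ge(1-o_P(1))|DV_r| .$$
Hence $1-o_P(1)\le\nu\le1$.

For the other two parts put $\Psi(y,x)=\sum_i|P_iy||P_ix|$. For independent uniform unit vectors, the Gaussian representation and the law of large numbers give $\Psi\to b(k)$ in probability. On the unit spheres, $\Psi$ is 1-Lipschitz in each argument. By concentration and a net, for every $\delta>0$ there is $\delta'>0$ with the following property. If $r\le\delta'n$, then with high probability
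$$|\Psi(U_rz,V_rz')-b(k)|\le\delta\qquad\text{for all unit }z,z'\in\mathbb C^r. \tag{D.1}$$

(b) Take $\delta=(1-b(k))/2$. By (2.2), we can fix $\tau\in(0,1)$ so that $r=\#\{j:\lambda_j\le\tau\}\le\delta'n$ for large $n$. Let $x=Va$ be an optimal balanced vector and put $\ell=1-\mu^2=a^H\Lambda a$. We may assume $\ell\le\tau/2$. Then $a$ and $\Sigma a/|\Sigma a|$ are both within $C\sqrt{\ell/\tau}$ of a unit vector supported on the first $r$ coordinates. Balance gives $\Psi(Mx/|Mx|,x)=1$. By (D.1),
$$1\le b(k)+\delta+C\sqrt{\ell/\tau},$$
which bounds $\ell$ away from zero.

(c) Let $r$ be the rank. The nonzero eigenvalues of $\Delta M$ are those of $V_r^H\Delta U_r\Sigma_r$. If $z$ is a unit eigenvector of the latter matrix, its eigenvalue has modulus at most $\Psi(U_r\Sigma_rz,V_rz)\le b(k)+\delta$.

Conversely, as $\Delta$ ranges over the block diagonal contractions, the vectors $V_r^H\Delta u_1$ form a compact convex set. Its support function at a unit vector $z$ is $\Psi(u_1,V_rz)\ge b(k)-\delta$. For small $\delta$ the set therefore contains $b(k)-\delta$ times the first coordinate vector. For the corresponding $\Delta$, the number $b(k)-\delta$ is an eigenvalue of $V_r^H\Delta U_r\Sigma_r$. ∎

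## References

[1] J.C. Doyle, "Analysis of Feedback Systems with Structured Uncertainties," *IEE Proceedings D* vol. 129, pp. 242-250 (1982).

[2] M.K.H. Fan and A.L. Tits, "Characterization and Efficient Computation of the Structured Singular Value," Technical Report TR-85-2, Systems Research Center, University of Maryland (1985).

[3] A. Packard and J.C. Doyle, "The Complex Structured Singular Value," *Automatica* vol. 29, pp. 71-109 (1993).

[4] P.M. Young, M.P. Newlin, and J.C. Doyle, "Computing Bounds for the Mixed μ Problem," *International Journal of Robust and Nonlinear Control* vol. 5 (1995).

[5] S. Treil, "The Gap Between Complex Structured Singular Value μ and Its Upper Bound Is Infinite," preprint (2000).

[6] O. Toker and H. Özbay, "On the Complexity of Purely Complex μ Computation and Related Problems in Multidimensional Systems," *IEEE Transactions on Automatic Control* vol. 43, pp. 409-414 (1998).

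[7] O. Troeng, "Five-Full-Block Structured Singular Values of Real Matrices Equal Their Upper Bounds," arXiv:2007.05222 (2020).

[8] V. Noferini and F. Poloni, "Matrix Nearness Problems Revisited," arXiv:2610.40313 (2026).

[9] A.S. Bandeira, N. Boumal, and A. Singer, "Tightness of the Maximum Likelihood Semidefinite Relaxation for Angular Synchronization," *Mathematical Programming* vol. 163 (2017).

[10] A. Montanari and S. Sen, "Semidefinite Programs on Sparse Random Graphs and Their Application to Community Detection," *Proc. 48th ACM Symposium on Theory of Computing* (2016).

[11] A. Packard, M.K.H. Fan, and J.C. Doyle, "A Power Method for the Structured Singular Value," *Proc. 27th IEEE Conference on Decision and Control* (1988).

[12] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

[13] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, and J. Yin, "Isotropic Local Laws for Sample Covariance and Generalized Wigner Matrices," *Electronic Journal of Probability* vol. 19, no. 33 (2014).

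[14] A. Soshnikov, "A Note on Universality of the Distribution of the Largest Eigenvalues in Certain Sample Covariance Matrices," *Journal of Statistical Physics* vol. 108, pp. 1033-1056 (2002).
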